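# THE NOISE PENALTY OF MUON UNDER LABEL NOISE: AN EXACT LARGE-WIDTH FORMULA AND ITS SHARP WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under isotropic Gaussian noise, momentum-free Muon on a large square matrix has $9\pi^2/64\approx1.39$ times the local variance of SGD at the same contraction rate. We determine how far this comparison extends when the noise comes from Gaussian errors in the target of $\|AWB-C\|_F^2$. The ratio then depends on the mode, and its mean is the asymptotic risk ratio of iterate-averaged Muon and SGD. For exact polar steps, in the large-width limit with fixed finitely supported spectra, we obtain an exact formula for every mode. If the Hessian has condition number at most $\kappa$, the worst-case risk ratio is $\Theta(\kappa^{1/4}/\log\kappa)$ for square matrices and $\Theta(\kappa^{1/2}/\log\kappa)$ at every other fixed aspect ratio. The square lower bound comes from input and output spectra with gaps at nearly the same index. For power-law spectra, the ratio is bounded independently of $\kappa$.

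## 1 INTRODUCTION

Muon replaces a gradient matrix by its polar factor (Jordan et al., 2024). Anonymous (2026) show that isotropic Gaussian noise turns the momentum-free update into a scaled gradient step near an optimum. On $F(W)=\|AWB-C\|_F^2$, they compare its local variance with that of SGD at a matched contraction rate. The ratio is at least one, is independent of curvature, and tends to $9\pi^2/64$ for square matrices. In that model, orthogonalization costs only a small constant factor.

Noise in the target $C$, however, produces gradient noise shaped by the curvature. With $P=A^\top A$ and $Q=BB^\top$, fresh Gaussian errors in $C$ give

$$W_{\ell+1}=W_\ell-\eta_\ell\,\mathrm{msgn}\big(\nabla F(W_\ell)+2sP^{1/2}Z_\ell Q^{1/2}\big),\tag{1}$$

where the $Z_\ell$ are independent standard Gaussian matrices. We ask how large the cost of orthogonalization can be in this model.

**An exact formula.** Each pair of eigenvalues $(p,q)$ of $P$ and $Q$ has its own variance ratio. At large width it equals

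$$\rho(p,q)=\iint\frac{\omega_{pq}(dt)\,\omega_{pq}(dt')}{1-\gamma(t,t')},$$

for an explicit probability measure $\omega_{pq}$ and an explicit kernel $\gamma$. Its mean $\bar\rho$ compares the risks of the averaged iterates and does not depend on either learning rate.

**Nearly aligned gaps.** Suppose a square noise matrix has slightly more strong rows than strong columns. Its polar factor is orthogonal, so the extra rows must place their energy in the weak columns. That energy is poorly correlated with the corresponding gradient entries. When the gaps are large, a mismatch of relative size $\delta$ costs a factor of order $1/\delta$.

**Contributions.** Items 2–4 concern the large-width limit of Assumption 4.1.

1. At every finite size, we identify the mean matched-rate ratio with the asymptotic risk ratio of averaged Muon and SGD.
2. We compute the ratio in every mode. For square matrices, no choice of spectra makes it smaller than $9\pi^2/64$ in all modes.
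3. We prove upper and lower bounds on the worst-case risk ratio that match up to constants, as functions of both condition numbers.
4. We bound every mode under a doubling condition on the spectra, which includes power laws.

## 2 RELATED WORK

**Muon near an optimum.** The local model and the matched-rate comparison are those of Anonymous (2026). Xie (2026) compares Muon with matched momentum SGD in a local surrogate that needs a response close to a multiple of the identity. Paquette et al. (2026) derive high-dimensional drift and volatility kernels for Muon and compare it with SignSGD on power-law data. Chen et al. (2026) study how structured noise determines Muon's preconditioning. To our knowledge, the worst-case efficiency under two-sided anisotropy has not been determined.

**Averaging and spatial medians.** We use the averaging theory of Polyak & Juditsky (1992). For vectors, our ratio is the inverse efficiency of the spatial median, whose averaged stochastic approximation was studied by Cardot et al. (2013). Anisotropy is known to lower that efficiency (Brown, 1983; Magyar & Tyler, 2011). The interaction between row and column spectra is specific to matrices.

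**Random matrices.** Equations (4) below are the known equations for separable covariance matrices (Paul & Silverstein, 2009), and our Schur-complement derivation uses standard methods. The factor $1/(1-\gamma(t,t))$ appears in ridge regression with correlated samples (Atanasov et al., 2024). Its one-sided form produces the double-descent peak (Hastie et al., 2022). Our contribution is the resulting formula for the polar factor and its extremal analysis over spectra.

## 3 PRELIMINARIES

Let $W\in\mathbb R^{m\times n}$, with $m\ge n$ after transposing if necessary. For a compact SVD $G=U\Sigma V^\top$, set $\mathrm{msgn}(G)=UV^\top$. Assume $s>0$ and $P,Q\succ0$. By orthogonal invariance, we take $P=\mathrm{diag}(p_i)$ and $Q=\mathrm{diag}(q_j)$. Their condition numbers are $\kappa_P$ and $\kappa_Q$, and that of the Hessian is $\kappa_P\kappa_Q$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

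**Definition 3.1** (Variance ratios). For $O=\mathrm{msgn}(P^{1/2}ZQ^{1/2})$, let

$$c_{ij}=\mathbb E[O_{ij}Z_{ij}],\qquad v_{ij}=\mathbb E[O_{ij}^2],\qquad \rho_{ij}=v_{ij}/c_{ij}^2.\tag{2}$$

Cauchy–Schwarz gives $\rho_{ij}\ge1$. The *local model* of a method is the Ornstein–Uhlenbeck process with that method's linearized drift and its update covariance at the optimum.

**Proposition 3.2** (Meaning of the ratios).

*(a) In the local model, $\rho_{ij}$ is the ratio of the stationary variances of Muon and SGD in mode $(i,j)$, when their per-step contraction rates agree in that mode.*

*(b) Let $\eta_\ell=\eta\ell^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$. The average $\overline W_T$ of the first $T$ iterates of (1) satisfies*

$$T\big(F(\overline W_T)-F^\star\big)\ \Rightarrow\ s^2\sum_{ij}\rho_{ij}N_{ij}^2,\tag{3}$$

*with independent standard Gaussians $N_{ij}$. For SGD, (3) holds with every $\rho_{ij}$ replaced by $1$.*

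Proof: Appendix A.1. The *risk ratio* is the ratio of the means of these two limit laws, namely $\frac1{mn}\sum_{ij}\rho_{ij}$.

## 4 THE VARIANCE RATIO AT LARGE WIDTH

**Assumption 4.1** (Large-width limit). *As $m\to\infty$, $n/m\to\beta\in(0,1]$. The eigenvalues of $P$ and $Q$ lie in fixed finite subsets of $(0,\infty)$. Their multiplicities, divided by $m$, tend to positive weights $\mu\{p\}$ and $\nu\{q\}$.*

Thus $\mu$ has mass $1$ and $\nu$ has mass $\beta$. For $t>0$, define $k\in(0,\beta)$ and $\lambda,\theta>0$ by

$$a_p=\frac{p}{p+\lambda},\quad b_q=\frac{q}{q+\theta},\qquad \int a_p\,d\mu=k=\int b_q\,d\nu,\qquad t^2=k\lambda\theta.\tag{4}$$

The solution is unique. Indeed, as $k$ decreases from $\beta$ to $0$, each of $\lambda$, $\theta$, $k\lambda$ and $k\theta$ increases, and $t$ runs from $0$ to $\infty$. Set

$$w_{pq}(t)=\frac1{k(p+\lambda)(q+\theta)}=\frac{(1-a_p)(1-b_q)}{t^2}=\frac{a_pb_q}{kpq},\tag{5}$$

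$$\gamma(t,t')=\frac{\int a_p(t)a_p(t')\,d\mu\ \int b_q(t)b_q(t')\,d\nu}{k(t)\,k(t')}\in(0,1).$$

Let $\omega_{pq}$ be the probability measure proportional to $w_{pq}(t)\,dt$.

**Theorem 4.2** (Exact formula). *Under Assumption 4.1, for a mode with $p_i=p$ and $q_j=q$,*

$$\sqrt m\,c_{ij}\to c(p,q):=\frac2\pi\sqrt{pq}\int_0^\infty w_{pq}\,dt,\qquad m\,v_{ij}\to v(p,q):=c(p,q)^2\rho(p,q),$$

*where*

$$\rho(p,q)=\iint\frac{\omega_{pq}(dt)\,\omega_{pq}(dt')}{1-\gamma(t,t')}<\infty.\tag{6}$$

*In particular, the risk ratio tends to $\bar\rho=\beta^{-1}\iint\rho\,d\mu\,d\nu$.*

Proof: Appendix A.2.

**Isotropic square matrices.** If $P=Q=I$, then $t=(1-k)/\sqrt k$ and $\gamma(t,t')=k(t)k(t')$. In the variable $k$, the measure $\omega$ has density $\frac38(k^{-1/2}+k^{1/2})$. Expanding (6) recovers the constant of Anonymous (2026):

$$\rho=\frac9{16}\sum_{j\ge0}\Big(\frac1{2j+1}+\frac1{2j+3}\Big)^2=\frac{9\pi^2}{64}.$$

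**Proposition 4.3** (No uniform improvement). *If $\beta=1$, then $\max_{p,q}\rho(p,q)\ge9\pi^2/64$ for all spectra in Assumption 4.1.*

Proof: Appendix A.3.

## 5 THE WORST CASE

### 5.1 TWO NEARLY ALIGNED GAPS

**Proposition 5.1** (Cost of a small mismatch). *Let $\beta=1$, $K\ge2$ and $K^{-1/2}\log K\le\delta\le1/8$. Let $\mu$ and $\nu$ be supported on $\{1,K\}$, with $\mu\{K\}=\frac12+\delta$ and $\nu\{K\}=\frac12$. Then $\bar\rho\asymp1/\delta$.*

Proof: Appendix A.6. With the eigenvalues held fixed, changing only their multiplicities moves the risk ratio from order $1$ to order $\sqrt K/\log K$.

### 5.2 MATCHING BOUNDS

Let $\mathcal R_\beta(K_P,K_Q)$ be the supremum of $\bar\rho$ over all spectra in Assumption 4.1 with $\kappa_P\le K_P$ and $\kappa_Q\le K_Q$.

**Theorem 5.2** (Worst-case risk ratio). *Let $K_P,K_Q\ge2$, with minimum $K_-$ and maximum $K_+$.*

*(a) For square matrices,*

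$$\mathcal R_1(K_P,K_Q)\asymp\frac{\sqrt{K_-}}{\log K_-}+\log K_+.$$

*(b) For each $\beta<1$, there is $c_\beta>0$ such that*

$$c_\beta\frac{\sqrt{K_P}}{\log K_P}\ \le\ \mathcal R_\beta(K_P,K_Q)\ \lesssim\ \frac{\sqrt{K_P}}{\log K_P}+\log\frac1{1-\beta}.$$

*Consequently, under the single constraint $\kappa_P\kappa_Q\le\kappa$, the worst case as $\kappa\to\infty$ is $\Theta(\kappa^{1/4}/\log\kappa)$ for $\beta=1$ and $\Theta_\beta(\kappa^{1/2}/\log\kappa)$ for $\beta<1$.*

Proof: Appendices A.4–A.6.

*Remark 5.3* (Why shape matters). A tall matrix runs out of columns at index $n$, which acts as an infinite gap in $Q$. A single gap in $P$ near that index then creates the mismatch. A square matrix must divide its condition number between two gaps.

## 6 SPECTRA WITHOUT LARGE GAPS

Call a spectrum *$D$-doubling* if its nonincreasing, left-continuous quantile function satisfies $p(y/2)\le Dp(y)$ for $0<y\le1$. The eigenvalues $1,2^{-\alpha},\dots,d^{-\alpha}$, with equal multiplicities, are $2^\alpha$-doubling for every $d$.

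**Theorem 6.1** (A bound independent of conditioning). *Under Assumption 4.1, if $\mu$ and $\nu/\beta$ are $D$-doubling, then $\rho(p,q)\lesssim D$ in every mode.*

Proof: Appendix A.7.

| Spectra | Shape | Worst-case $\bar\rho$ |
|---|---|---|
| Both isotropic (Anonymous, 2026) | square | $9\pi^2/64$ |
| Both $D$-doubling | any | $O(D)$ |
| One isotropic | square | $\Theta(\log\kappa)$ |
| Arbitrary | square | $\Theta(\kappa^{1/4}/\log\kappa)$ |
| Arbitrary | fixed $\beta<1$ | $\Theta_\beta(\kappa^{1/2}/\log\kappa)$ |

Table 1: Large-width risk ratio of averaged Muon to averaged SGD, for $\kappa_P\kappa_Q\le\kappa$.

## 7 LIMITATIONS AND DISCUSSION

We use exact polar factors and Gaussian noise. The number of steps tends to infinity first, and the width second. The lower bounds therefore hold at all sufficiently large finite sizes, but we have no upper bound uniform over finite sizes. The risk ratio concerns averaged iterates and says nothing about the transient phase. We also leave open whether the mean $\bar\rho$ is always at least $9\pi^2/64$ for square matrices.

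Fixed momentum $\tau\in[0,1)$ changes the local coefficients by bounded factors. With the parameter frozen, an exponentially averaged buffer multiplies the noise variance by $(1-\tau)/(1+\tau)$. By the Hermite expansion, the lag-$\ell$ covariance of an entry of its polar factor at the optimum lies in $[0,\tau^\ell v_{ij}]$. The analogue of (2), formed with the long-run variance, thus lies between $\frac{1-\tau}{1+\tau}\rho_{ij}$ and $\rho_{ij}$. We have not proved the limit theorem (3) with momentum.

## 8 CONCLUSION

The constant-factor comparison between momentum-free Muon and SGD extends, at large width, to label noise with doubling spectra. It fails for general spectra, by the orders given in Theorem 5.2. In those cases, the asymptotic gain from switching to averaged SGD grows polynomially with the condition number.

## A PROOFS

### A.1 Proof of Proposition 3.2 (meaning of the ratios)

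Let $\xi=2sP^{1/2}ZQ^{1/2}$, $\Phi(Y)=\mathbb E\|Y+\xi\|_*$ and $\Psi(Y)=\nabla\Phi(Y)=\mathbb E\,\mathrm{msgn}(Y+\xi)$. The map $\Psi$ is smooth and odd. Differentiating the Gaussian density gives

$$\frac{\partial\Psi_{ij}}{\partial Y_{i'j'}}(0)=\frac{\mathbb E[O_{ij}Z_{i'j'}]}{2s\sqrt{p_{i'}q_{j'}}}.$$

Sign changes of rows and columns show that this Jacobian and the covariance of $O$ are diagonal. The nuclear norm is convex and coercive in each entry. Hence $O_{ij}$ is a nondecreasing, nonconstant function of $Z_{ij}$, and $c_{ij}>0$.

*(a)* Since $\nabla F(W)=2P(W-W^\star)Q$, Muon has drift coefficient $c_{ij}\sqrt{p_iq_j}/s$ and update variance $v_{ij}$ in mode $(i,j)$. Its stationary variance is therefore $\eta sv_{ij}/(2c_{ij}\sqrt{p_iq_j})$.

SGD has drift coefficient $2p_iq_j$ and update variance $4s^2p_iq_j$. At step size $\eta'$, its stationary variance is $\eta's^2$. The rates match at $\eta'=\eta c_{ij}/(2s\sqrt{p_iq_j})$, which gives the ratio $\rho_{ij}$.

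*(b)* We use the following averaging theorem (Polyak & Juditsky, 1992; in local form, Fort, 2015). Let $e_{\ell+1}=e_\ell-\eta_\ell(f(e_\ell)+\zeta_{\ell+1})$, with the stated step sizes, and assume:

- $e_\ell\to0$ almost surely;
- $f$ is $C^2$, $f(0)=0$, and $H=Df(0)\succ0$;
- the $\zeta_\ell$ are martingale differences with bounded conditional fourth moments, whose conditional covariances tend almost surely to $\Sigma\succ0$.

Then $\sqrt T\,\bar e_T\Rightarrow N(0,H^{-1}\Sigma H^{-1})$.

For Muon, the updates are bounded and their covariance is continuous in $W$, so only the first condition needs proof. For $g\ne0$, convexity and symmetry give

$$\langle g,\Psi(g)\rangle\ge\Phi(g)-\Phi(0)=\mathbb E\big[\tfrac12\|\xi+g\|_*+\tfrac12\|\xi-g\|_*-\|\xi\|_*\big]>0,$$

because the integrand is nonnegative and is positive near $\xi=0$. With $g_\ell=\nabla F(W_\ell)$, we also have

$$\mathbb E[F(W_{\ell+1})\mid W_\ell]\le F(W_\ell)-\eta_\ell\langle g_\ell,\Psi(g_\ell)\rangle+O(\eta_\ell^2).$$

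By supermartingale convergence, almost surely $F(W_\ell)$ converges and $\sum_\ell\eta_\ell\langle g_\ell,\Psi(g_\ell)\rangle<\infty$. Since $\sum\eta_\ell=\infty$ and sublevel sets are compact, the limit is $F^\star$.

The limiting variance in mode $(i,j)$ is then $s^2\rho_{ij}/(p_iq_j)$. SGD is the classical linear case, with variance $s^2/(p_iq_j)$. Multiplying by $p_iq_j$ gives (3). □

### A.2 Proof of Theorem 4.2 (exact formula)

Constants in this proof may depend on the spectra and on $t,t'$. Put

$$X=P^{1/2}ZQ^{1/2}/\sqrt m,\quad G=(t^2I+XX^\top)^{-1},\quad \widetilde G=(t^2I+X^\top X)^{-1},\quad H_t=GX.$$

Then

$$\begin{pmatrix}tI&X\\-X^\top&tI\end{pmatrix}^{-1}=\begin{pmatrix}tG&-H_t\\H_t^\top&t\widetilde G\end{pmatrix},\qquad O=\frac2\pi\int_0^\infty H_t\,dt.$$

The block inverse has norm at most $1/t$.

*One entry.* Fix $(i,j)$ with eigenvalues $(p,q)$. A superscript $\circ$ denotes deletion of row $i$ and column $j$. Let $\mathbf r$ and $\mathbf c$ be that row and column of $X$, without their common entry. Set

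$$R_1=1+\mathbf r^\top\widetilde G^\circ\mathbf r,\quad R_2=1+\mathbf c^\top G^\circ\mathbf c,\quad y_t=X_{ij}-\mathbf c^\top H_t^\circ\mathbf r,\quad\Delta=t^2R_1R_2+y_t^2.$$

The Schur complement on these two indices is $\begin{pmatrix}tR_1&y_t\\-y_t&tR_2\end{pmatrix}$. Hence

$$G_{ii}=R_2/\Delta,\qquad\widetilde G_{jj}=R_1/\Delta,\qquad(H_t)_{ij}=y_t/\Delta.\tag{7}$$

The variables $X_{ij},\mathbf r,\mathbf c,X^\circ$ are independent, so $\sqrt m\,y_t$ is bounded in $L^4$. Deletion changes the block inverse by a matrix of bounded rank and norm. It therefore changes each normalized trace below by $O(1/m)$.

*The denominator.* Define $1/\hat\lambda=\mathrm{tr}(Q\widetilde G)/m$ and $1/\hat\theta=\mathrm{tr}(PG)/m$. The quadratic forms in $R_1,R_2$ have conditional variance $O(1/m)$. Thus, in $L^2$,

$$R_1=1+p/\hat\lambda+o(1),\qquad R_2=1+q/\hat\theta+o(1).$$

By (7), $t^2G_{ii}=\hat\lambda/(p+\hat\lambda)+o(1)$, and similarly for $\widetilde G_{jj}$. Put $\hat k=\mathrm{tr}(I-t^2G)/m=\mathrm{tr}(I-t^2\widetilde G)/m$. Summing diagonal entries shows that, up to errors vanishing in probability,

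$$\int\frac{p\,d\mu}{p+\hat\lambda}=\hat k=\int\frac{q\,d\nu}{q+\hat\theta},\qquad t^2/\hat\theta=\hat\lambda\hat k.$$

With probability tending to one, $\|X\|_{\rm op}$ is bounded, so $(\hat\lambda,\hat\theta)$ stays in a compact subset of $(0,\infty)^2$. Uniqueness in (4) gives $(\hat\lambda,\hat\theta)\to(\lambda,\theta)$ in probability. Therefore $1/\Delta\to w_{pq}(t)$. As $1/\Delta\le t^{-2}$, Hölder's inequality gives

$$\sqrt m\,(H_t)_{ij}=w_{pq}(t)\sqrt m\,y_t+o_{L^2}(1).\tag{8}$$

*Second moments.* Let $S_m=\mathbb E\,\mathrm{tr}(PH_tQH_{t'}^\top)/m$, a bounded sequence. Independence gives

$$\sqrt m\,\mathbb E[y_tZ_{ij}]=\sqrt{pq},\qquad m\,\mathbb E[y_ty_{t'}]=pq(1+S_m)+o(1).\tag{9}$$

Insert (8) and (9) into the entrywise expansion of $S_m$. By (5),

$$S_m=(1+S_m)\iint p^2q^2w_{pq}(t)w_{pq}(t')\,d\mu\,d\nu+o(1)=(1+S_m)\gamma(t,t')+o(1).$$

Thus $1+S_m\to1/(1-\gamma(t,t'))$.

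*Integration.* Let $O^L=\frac2\pi\int_{1/L}^LH_t\,dt$. The moment bounds above are uniform on $[1/L,L]$. Dominated convergence gives the claimed limits for $O^L$, with the integrals of $w_{pq}$ restricted to this interval.

The matrix $O^L$ applies to the singular values of $X$ a function with values in $[0,1]$, which tends to $1$ locally uniformly on $(0,\infty)$. These singular values are within fixed factors of those of $Z/\sqrt m$, whose Marchenko–Pastur limit has no atom at zero. Hence

$$\lim_{L\to\infty}\limsup_{m\to\infty}\tfrac1m\mathbb E\|O-O^L\|_F^2=0.$$

Each block $(p,q)$ contains order $m^2$ identically distributed entries. So the same limit holds for $m\,\mathbb E(O-O^L)_{ij}^2$, and $mv_{ij}$ is bounded. Monotone convergence in $L$ completes the proof. □

### A.3 Proof of Proposition 4.3 (no uniform improvement)

Take $n=m$. Orthogonality of $O$ gives $\int v(p,q)\,d\mu(p)=\int v(p,q)\,d\nu(q)=1$. Define $Y_{ij}=\sqrt{v(p_i,q_j)/m}\,Z_{ij}$.

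A symmetric Gaussian matrix with independent entries, a fixed block variance profile, and row variance sums tending to one obeys the semicircle law (Anderson & Zeitouni, 2006). Apply this to $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Its second spectral moment is bounded in expectation, so $\mathbb E\|Y\|_*/m\to8/(3\pi)$.

Since $\langle O,Y\rangle\le\|Y\|_*$,

$$\iint\rho^{-1/2}\,v\,d\mu\,d\nu=\iint c\sqrt v\,d\mu\,d\nu\le\frac8{3\pi}.$$

The measure $v\,d\mu\,d\nu$ has mass one, which proves the claim. □

### A.4 Estimates for the upper bounds

Rescaling $P$ does not change $\rho$, so assume that $\mu$ is supported in $[1,K]$. Fix a mode and write $\omega=\omega_{pq}$. Define

$$z=1-k,\qquad\varepsilon(t)=1-\gamma(t,t),\qquad V_P=\int a_p(1-a_p)\,d\mu,\qquad V_Q=\int b_q(1-b_q)\,d\nu.$$

A subscript $0$ denotes evaluation at $t_0$.

**Lemma A.1** (Basic inequalities). *We have*

$$\sqrt{\rho(p,q)}\le\int\varepsilon^{-1/2}\,d\omega,\qquad\max(V_P,V_Q)\le k\varepsilon,\tag{10}$$

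$$V_P\ge\frac{k\lambda}{K+\lambda},\qquad V_P\ge\frac z{1+\lambda},\qquad\frac1\varepsilon\le\frac1z+\sqrt{\frac Kz},\tag{11}$$

$$\Big|\frac{dV_P}{dk}\Big|\le1,\qquad\Big|\frac{d\log t}{dk}\Big|\ge\frac1{2V_P},\qquad\max\Big(\frac\theta{\theta_0},\frac{\theta_0}\theta\Big)\ge\frac{|k-k_0|}{V_Q(t_0)}.\tag{12}$$

*Proof.* Cauchy–Schwarz gives $\gamma(t,t')\le\sqrt{\gamma(t,t)\gamma(t',t')}$, and therefore $1-\gamma(t,t')\ge\sqrt{\varepsilon(t)\varepsilon(t')}$. Also $\gamma(t,t)=(1-V_P/k)(1-V_Q/k)$. These two facts prove (10).

The first two bounds in (11) follow from $1-a_p\ge\lambda/(K+\lambda)$ and $a_p\ge1/(1+\lambda)$. They imply $1/\varepsilon\le1/z+\min(K/\lambda,\lambda/z)$, which gives the third.

For (12), note that $dV_P=\int(1-2a_p)\,da_p\,d\mu$, and all the $da_p$ have the same sign. Next, $dk=-V_P\,d\log\lambda$, while $d\log t\ge\frac12d\log\lambda$ because $k\theta$ increases. Finally,

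$$|b_q(t)-b_q(t_0)|=\frac{q|\theta-\theta_0|}{(q+\theta)(q+\theta_0)}\le b_q(t_0)\big(1-b_q(t_0)\big)\max\Big(\frac\theta{\theta_0},\frac{\theta_0}\theta\Big).$$

Integrate this against $\nu$. □

The following quantity measures how far a mode lies from the bottom of the spectra:

$$h_p=\int\frac{p\,d\mu(p')}{p+p'},\qquad h'_q=1-\beta+\int\frac{q\,d\nu(q')}{q+q'},\qquad h=\max\{1-\beta,\min(h_p,h'_q,\tfrac12)\}.$$

**Lemma A.2** (Mass near the spectral edge). *For $\zeta>0$, $\omega(z\le\zeta)\le6\zeta/h$. Consequently,*

$$\int z^{-1/2}\,d\omega\lesssim h^{-1/2},\qquad\rho(p,q)\lesssim\frac1h+\sqrt{\frac Kh}.\tag{13}$$

*Proof.* Since $z>1-\beta$, only the case $1-\beta<\zeta<h$ needs proof. In that case $h\le1/2$. Let $t_1<t_2$ be the points where $z=\zeta$ and $z=h$.

For $t\le t_2$, the definition of $h$ gives $\lambda\le p$ and $\theta\le q$, so $a_p,b_q\ge1/2$. By (5), $pq\,k(t_1)w_{pq}$ is at most $1$ on $(0,t_1]$ and at least $1/4$ on $[t_1,t_2]$. Hence $\omega(z\le\zeta)\le4t_1/t_2$.

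Both $z/\lambda$ and $z/\theta$ decrease in $t$, and $k(t_2)\ge1/2$. Therefore $t_1/t_2\le\sqrt2\,\zeta/h$, which proves the first claim. Integrating it gives $\int z^{-r}d\omega\le(6/h)^r/(1-r)$ for $0<r<1$. Now use (10) and (11), with $r=1/2$ and $r=1/4$. □

### A.5 Proof of Theorem 5.2 (upper bounds)

Let $\mathbf P$ and $\mathbf E$ refer to a random mode with law $\mu\otimes\nu/\beta$. We have $h_p\ge\mu((0,p])/2$ and $h'_q\ge\nu((0,q])/(2\beta)$. It follows that $\mathbf P(h\le x)\le4x$. Moreover,

$$h\ge h_*:=\max\Big\{1-\beta,\ \frac1{1+\max(\kappa_P,\kappa_Q)}\Big\}.$$

Thus

$$\mathbf E\,h^{-1}\le1+4\log(1/h_*),\qquad\mathbf E[h^{-1/2};\,h\le x]\le8\sqrt x.\tag{14}$$

We prove that, for every $K\ge\max(2,\kappa_P)$,

$$\bar\rho\lesssim\frac{\sqrt K}{\log K}+\log\frac1{h_*}.\tag{15}$$

This gives both upper bounds, since $P$ and $Q$ can be exchanged when $\beta=1$. For bounded $K$, (15) follows from (13) and (14). We therefore assume that $K$ exceeds a large absolute constant.

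Set $\sigma=K^{-1/8}$ and

$$\mathcal B=\{t:V_P\le2\sigma\beta,\ 1\le\lambda\le K\}.$$

Call $q$ *exceptional* if $\int_{\mathcal B}|db_q|>1/4$. We have

$$\int\!\!\int_{\mathcal B}|db_q|\,d\nu=\int_{\mathcal B}|dk|=\int_{\mathcal B}V_P\,d\log\lambda\le2\sigma\beta\log K.$$

By Markov's inequality, exceptional modes have probability at most $8\sigma\log K$.

**Lemma A.3** (Mass near a gap). *If $q$ is not exceptional, $0<\delta\le\sigma^2$ and $8\sigma\le\zeta\le1$, then*

$$\omega(\varepsilon\le\delta,\ z\ge\zeta)\lesssim\frac{\delta\sqrt{K/\zeta}}{\log K}.$$

*Proof.* Call this set $E$. Fix $t_0\in E$ and $u\in[\delta,\sigma]$. Whenever $|k-k_0|\le uk_0$, (10) and (12) give $V_P\le2uk_0$. Also $k\ge k_0/2$ and $z\ge\zeta/2$. By (11),

$$1\le\frac\zeta{8uk_0}\le\lambda\le8uK\le K.\tag{16}$$

We use three consequences.

- Taking $u=\delta$ and $t=t_0$ shows that $k\lambda\ge\zeta/(8\delta)$ and $\lambda\le8\delta K$ throughout $E$.
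- Taking $u=\sigma$ shows that the window $|k-k_0|\le\sigma k_0$ lies in $\mathcal B$. Hence $b_q$ varies by at most $1/4$ on it.
- On $U_\pm=\{t:k=(1\pm u)k_0,\ \delta\le u\le\sigma\}$, (12) gives $|d\log t|\ge du/(4u)$. When the full range of $u$ is admissible, $U_\pm$ has logarithmic length at least $(\log K)/32$.

We also use the identity $\int_0^\infty\min(x,y/t^2)\,dt=2\sqrt{xy}$.

*Case $\theta_0\le q$.* Write $qw_{pq}=(1-a_p)b_q/(k\lambda)$. The factor $1-a_p$ increases in $t$. The set $U_-$ lies to the right of $t_0$, and $b_q\ge1/4$ on it. Therefore

$$\omega(E\cap(0,t_0])\le4\int_{E\cap(0,t_0]}\frac{dt}{k\lambda}\Big/\int_{U_-}\frac{dt}{k\lambda}.$$

In the numerator, $1/(k\lambda)=\theta/t^2\le\min(8\delta/\zeta,\theta_0/t^2)$. That integral is thus $\lesssim\sqrt{\delta\theta_0/\zeta}$.

On $U_-$, (12) and (16) give $\theta\ge\theta_0u/\delta$ and $k\lambda\le8uK$. Hence

$$\int_{U_-}\frac{dt}{k\lambda}=\int_{U_-}\sqrt{\frac\theta{k\lambda}}\,d\log t\gtrsim\sqrt{\frac{\theta_0}{\delta K}}\log K.$$

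The quotient obeys the claimed bound.

*Case $\theta_0\ge q$.* Now $b_q\le3/4$ on the window. Since $b_q\to1$ as $k\to\beta$, we have $(1+\sigma)k_0<\beta$, so all of $U_+$ is admissible. Write $pw_{pq}=a_p(1-b_q)/(k\theta)$. The factor $a_p$ decreases in $t$, and $U_+$ lies to the left of $t_0$. Therefore

$$\omega(E\cap[t_0,\infty))\le4\int_{E\cap[t_0,\infty)}\frac{dt}{k\theta}\Big/\int_{U_+}\frac{dt}{k\theta}.$$

In the numerator, $1/(k\theta)=\lambda/t^2\le\min(1/(k_0\theta_0),8\delta K/t^2)$. That integral is $\lesssim\sqrt{\delta K/(k_0\theta_0)}$.

On $U_+$, we have $k\theta\le2k_0\theta_0\delta/u$ and $\lambda\ge\zeta/(8u)$. Hence

$$\int_{U_+}\frac{dt}{k\theta}=\int_{U_+}\sqrt{\frac\lambda{k\theta}}\,d\log t\gtrsim\sqrt{\frac\zeta{\delta k_0\theta_0}}\log K.$$

This gives the same bound.

Finally, let $t_0$ approach the supremum of $E\cap\{\theta\le q\}$ in the first case, and the infimum of $E\cap\{\theta\ge q\}$ in the second. Adding the two bounds proves the lemma. □

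Consider a nonexceptional mode with $h\ge K^{-1/16}$, and put $\Lambda=\sqrt{K/h}/\log K$. We claim that

$$\omega(1/\varepsilon\ge x)\lesssim(\Lambda/x)^{2/3}\qquad\text{for }x\ge\Lambda.\tag{17}$$

If $x\le\Lambda\log^3K$, take $\delta=1/x$ and $\zeta=h(\Lambda/x)^{2/3}$. For large $K$, these satisfy the hypotheses of Lemma A.3. Lemmas A.2 and A.3 bound the probability by a constant times

$$\zeta/h+(\Lambda/x)\sqrt{h/\zeta}=2(\Lambda/x)^{2/3}.$$

If $x>\Lambda\log^3K$, then (11) shows that $1/\varepsilon\ge x$ forces $z\le\max(2/x,4K/x^2)$. Since $1/h\le\Lambda$, Lemma A.2 bounds the probability by a constant times

$$\Lambda/x+(\Lambda/x)^2\log^2K\le2\Lambda/x.$$

This proves (17).

Because $2/3>1/2$, (10) and (17) give $\rho\lesssim\Lambda$. By (14), these modes contribute $O(\sqrt K/\log K)$ to $\bar\rho$.

For the remaining modes, use (13). Those with $h<K^{-1/16}$ contribute $O(\log(1/h_*)+K^{1/2-1/32})$. The exceptional modes with $h\ge K^{-1/16}$ contribute $O(K^{1/2-3/32}\log K)$. This proves (15). □

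### A.6 Proof of Proposition 5.1 and Theorem 5.2 (lower bounds)

Let $\varphi(x)=\sqrt x/(1+x)$, so that $\varphi(\lambda/p)^2=a_p(1-a_p)$ and $\varphi(\theta/q)^2=b_q(1-b_q)$. Theorem 4.2 and the monotonicity of $k$ give

$$c(p,q)=\frac2\pi\int\frac{\varphi(\lambda/p)\varphi(\theta/q)}{\sqrt k}\,d\log t,\qquad d\log t\le\tfrac12(d\log\lambda+d\log\theta).\tag{18}$$

Since $\frac12e^{-|y|/2}\le\varphi(e^y)\le e^{-|y|/2}$, we have $\int_{\{\varphi\le r\}}\varphi\,d\log x\le8r$. This has the following consequence.

$(*)$ A region on which $k\gtrsim1$ and both $\varphi$-factors are $O(\sqrt\delta)$ contributes $O(\delta)$ to (18).

**Two gaps in a square matrix.** Take the spectra of Proposition 5.1. Up to $o(m)$, the rows of $O$ with $p=K$ have total squared norm $(\frac12+\delta)m$, while the columns with $q=K$ have total squared norm $m/2$. Hence $\mu\{K\}\nu\{1\}v(K,1)\ge\delta$, and

$$\bar\rho\ge\delta/c(K,1)^2.\tag{19}$$

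Equation (4) reads

$$(b_K-a_K)+(b_1-a_1)=2\delta(a_K-a_1)\in(0,2\delta a_K].$$

Both terms on the left have the sign of $\lambda-\theta$, so $\lambda>\theta$.

Where $\lambda\ge2\theta$, these terms are at least $\frac12a_K(1-a_K)$ and $\frac12b_1(1-b_1)$, respectively. Thus $1-a_K\le4\delta$, $b_1(1-b_1)\le4\delta$ and $k\ge a_K/2\ge1/4$. By $(*)$, this region contributes $O(\delta)$ to $c(K,1)$.

Where $\theta<\lambda<2\theta$, use $k\ge a_K/2$ again. The integrand in (18) is then $\lesssim\min(1,\sqrt{x/K})\varphi(x)$, both for $x=\lambda$ and for $x=\theta$. The integral of this function against $d\log x$ is at most $(3+\log K)/\sqrt K\lesssim\delta$.

Therefore $c(K,1)\lesssim\delta$, and (19) gives $\bar\rho\gtrsim1/\delta$.

For the reverse inequality, round each $a_p$ and $b_q$ to $0$ or $1$. Since $a(1-a)\ge\frac12\min(a,1-a)$,

$$V_P\ge\tfrac12\mathrm{dist}\big(k,\{0,\tfrac12+\delta,1\}\big),\qquad V_Q\ge\tfrac12\mathrm{dist}\big(k,\{0,\tfrac12,1\}\big).$$

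Hence $1/\varepsilon\le4/\delta+2/z$. Every mode has $h\ge3/16$, so (10) and (13) give $\rho\lesssim1/\delta$. This proves Proposition 5.1.

Taking $K=K_-$ and $\delta=K^{-1/2}\log K$ gives the first term in Theorem 5.2(a) for large $K$. For bounded $K$, use $\bar\rho\ge1$.

**The logarithmic term.** By symmetry, assume $K_P=K_+$. Take $Q=I$, and let $\mu\{4^{-j}\}$ be proportional to $2^{-j}$ for $0\le j\le J=\lfloor\log_4K_+\rfloor$. The rows of $O$ have unit norm and exchangeable entries, so $v=1$. Also

$$z\le\sum_j2^{-j}\min(1,4^j\lambda)\le4\sqrt\lambda.$$

Here $\varphi(\theta)/\sqrt k=\sqrt z$ and $t^2=\lambda z$. Since $z/\lambda$ decreases, $d\log t\le d\log\lambda$. By (18),

$$c(p,1)\lesssim\int\varphi(\lambda/p)\lambda^{1/4}\,d\log\lambda\lesssim p^{1/4}.$$

Thus $\rho(4^{-j},1)\gtrsim2^j$, and $\bar\rho\gtrsim J+1\gtrsim\log K_+$. The larger of the two examples proves the lower bound in (a).

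**Rectangular matrices.** Constants may now depend on $\beta<1$. Put $K=K_P$ and $\delta=K^{-1/2}\log K$. We may assume that $K$ is large enough that $K^{-1/2}\le\delta\le\beta/4$. Take $Q=I$, $\mu\{K\}=\beta-\delta$ and $\mu\{1\}=1-\beta+\delta$.

We have $\|O\|_F^2=n$, and each row has norm at most one. The rows with $p=1$ therefore have total squared norm at least $\delta m+o(m)$. It follows that $\bar\rho\ge\delta/c(1,1)^2$.

Equation (4) gives $k=\beta b_1$ and

$$\beta(1-b_1)+(1-\beta+\delta)a_1=\delta+(\beta-\delta)(1-a_K).\tag{20}$$

Put $x=\lambda/K$. Where $x\le\delta$, the right side of (20) is at most $2\delta$. Thus $a_1\lesssim\delta$, $1-b_1\lesssim\delta$ and $k\ge\beta/2$. By $(*)$, this region contributes $O(\delta)$ to $c(1,1)$.

Where $x\ge\delta$, we have $a_1\le1/(Kx)\le\delta$. Then (20) gives

$$\frac\delta4\le1-b_1\lesssim\frac x{1+x}.$$

In particular, $\theta\ge\delta/4$. Also $b_1\ge a_K/2$, so $1+\theta\le2(1+x)$. The integrand in (18) is therefore

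$$\varphi(\lambda)\sqrt{(1-b_1)/\beta}\ \lesssim\ \frac1{\sqrt{K(1+x)}}\ \lesssim\ \frac1{\sqrt{K(1+\theta)}}.$$

This region contributes at most a constant times

$$K^{-1/2}\int_{\delta/4}^\infty(1+y)^{-1/2}\,d\log y\lesssim\delta.$$

Hence $c(1,1)\lesssim\delta$ and $\bar\rho\gtrsim1/\delta=\sqrt K/\log K$. □

### A.7 Proof of Theorem 6.1 (doubling spectra)

If $\lambda\le p_{\min}$, then every $a_p\ge1/2$, so $V_P\ge z/2$.

Otherwise, let $y_0=\mu([\lambda,\infty))$. For $y\in(y_0/2,y_0]$, the doubling condition gives

$$\lambda\le p(y)\le D\,p(\min(2y,1))\le D\lambda.$$

On this interval, $a_p(1-a_p)\ge1/(4D)$. For $y>y_0$, we have $1-a_p\ge1/2$. Therefore

$$V_P\ge\frac{y_0}{8D}+\frac12\int_{y_0}^1a_{p(y)}\,dy\ge\frac k{8D}.$$

In both cases, (10) gives $1/\varepsilon\le8D+2/z$.

At least half of each spectrum lies within a factor $D$ of its minimum. Hence $h\ge1/(4D)$ in every mode. Equations (10) and (13) now give $\rho\lesssim D+1/h\lesssim D$. □
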